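# Shortcut or Induction Head at Every Depth: How Matchings in the Data Select the Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained to copy the token after a trigger can find that token by content (an induction head) or by position (a shortcut). Kawata et al. showed that length diversity decides between the two for one attention layer after one gradient step per weight matrix. We determine the outcome for transformers of every depth $D\ge2$, with MLPs and unmasked multi-head attention, when all weights and embeddings are trained to the equilibrium of noisy gradient descent with weight decay.

Join a trigger to a length whenever they occur in the same training sequence. To leading order, the free energy of training is the matching number of this graph times $\log n$, where $n$ is the scale of the context. For random triggers, this yields a sharp transition where the number of lengths equals the number of triggers. Out-of-distribution accuracy is polynomially small below that point, is $n^{-o(1)}$ above it, and tends to one at slightly larger diversity. For general training sets, a local form of Hall's marriage condition predicts the mechanism trigger by trigger. The sharp statements require a nearly linear sample size and fewer non-embedding parameters than triggers.

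## 1 Introduction

An induction head completes $[A,B,\dots,A]$ with $B$ by finding the token whose predecessor was $A$ [OEN+22]. If the training sequences have a regular layout, a model can instead memorize where the answer sits. Both solutions fit the data, and only the first survives a change of layout.

**Motivation.** Kawata et al. [KSB+25] isolated this competition in a copying task with $N_{\rm trg}$ trigger tokens. They proved that the induction head wins when a "max-sum ratio" of the length distribution falls below a threshold of order $1/N_{\rm trg}$. Their model has one layer and frozen embeddings, and each of its two matrices takes one gradient step. Their experiments show a similar transition in a fully trained three-layer model, but a computation of the first gradient cannot explain it. Deep models have too many possible circuits to compare one by one.

> *Which property of the training set selects the algorithm when the transformer is deep and all of its parameters are trained to equilibrium?*

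### 1.1 Our Contributions

**The data graph.** Form a bipartite graph with triggers on one side, the $K$ training lengths on the other, and an edge for each pair that occurs together. Recognizing a trigger fits every edge at that trigger. Memorizing an answer position fits every edge at that length. So every vertex cover gives a solution. We show by symmetry that every matching gives a lower bound on the cost of all solutions, whatever their circuits. König's theorem makes the two bounds meet.

**Main findings.**

- **A sharp threshold at every depth.** With random triggers, the transition occurs at $K=(1\pm o(1))N_{\rm trg}$ (Theorem 4). The constant does not depend on depth, width, number of heads or temperature.
- **A criterion for general data.** Each trigger has a *local diversity* $\lambda(w)$, the number of lengths that it can claim for itself. Apart from a vanishing fraction of triggers, those with $\lambda(w)\le1-\varepsilon$ are served by position, and those with $\lambda(w)\ge1+\varepsilon$ generalize (Theorem 6). The latter statement assumes that no two lengths are consecutive.
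- **The cost of generalization.** A number of sequences linear in $N_{\rm trg}$ is necessary and sufficient. A small max-sum ratio remains sufficient, up to a logarithm, but is no longer necessary (Corollary 8).

These results concern equilibrium, and we do not bound the time needed to reach it. Remark 1 lists the other differences from [KSB+25].

### 1.2 Related Works

The task, the previous-token embedding and the scale $N_{\rm trg}$ of the threshold come from [KSB+25], which builds on [BCB+23]. Gradient analyses of induction heads treat shallow models with staged or partly frozen training [NDL24, CSWY24, GCB26]. For deeper attention-only models, [MPZH26] find an invariant manifold of the dynamics, using fixed embeddings and data with random positional offsets. Positional solutions are also studied in [CBKZ24, SMR26], and phases governed by data diversity in [GCR26]. The multilayer theory of [HYB+25] uses an idealized learner on which offset invariance is imposed.

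The closest Bayesian analysis is [LFL+26], which uses statistical-physics approximations to locate a sample-size transition in one attention layer. The idea that volume or complexity selects among solutions appears in [SOC+22, WLP+25]. We know of no earlier proof of a threshold between shortcut and induction head at arbitrary depth.

Several of our tools are borrowed. We bound prior mass by planting a small network, as in [BHN+24], and the planted trigger detector is an approximate membership test [CFG+78]. Symmetry is a familiar source of lower bounds in learning [AB22]. The change of measure is PAC-Bayesian [Cat07], and local diversity is the balanced load of [Haj90].

## 2 Problem Setting

**Notations.** We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $x_+=\max(x,0)$. Limits are taken as $n\to\infty$, and $L=4n+3$ is the maximal input length.

### 2.1 Data Generating Process

The vocabulary is $[N]$. Tokens in $[N_{\rm trg}]$ are *triggers*, and the rest are *fillers*.

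**Definition 1 (Templates).** A template is a triple $(w,T,s)$ with $w$ a trigger, $T\in[2n+3:L]$ and $s\in[3:T-2]$. It generates a sequence $z_{1:T}$ with $z_{s-1}=z_T=w$ and independent uniform fillers elsewhere. The correct output is $z_s$. For $\ell\in[n:2n]$, the *training template* is $\tau(w,\ell)=(w,2\ell+3,\ell+2)$.

A training sequence therefore has the layout of [KSB+25], with its answer at position $(T+1)/2$:
$$(\ \ell\text{ fillers},\ w,\ \text{answer},\ \ell\text{ fillers},\ w\ ).$$
We call $\ell$ its *length*.

**Definition 2 (Data graph).** A *design* is a list $(w_i,\ell_i)_{i\in[M]}$. The training set consists of independent sequences $z^i$ generated from $\tau(w_i,\ell_i)$. Let $\mathcal S$ be the set of lengths used and $K=|\mathcal S|$. The data graph $G$ is the bipartite graph on $[N_{\rm trg}]\sqcup\mathcal S$ with edges $(w_i,\ell_i)$. The size of its largest matching is denoted by $\nu$.

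**OOD Generalization.** For a model $p_\theta$, let $a_\theta(w,T,s)=\mathbb E_z\,p_\theta(z_s\mid z)$ be its accuracy on a template. As in the experiments of [KSB+25], the out-of-distribution (OOD) test keeps the total length and moves the first trigger:
$$\mathrm{OOD}_\theta(w,\ell)=\frac1{2\ell-1}\sum_{s=3}^{2\ell+1}a_\theta(w,2\ell+3,s).$$
We also measure it on a logarithmic scale. With $c$ from Assumption 1 below, put $\xi=n^{-c/4}$, $\Lambda=\log(1+1/\xi)$ and
$$Y_\theta(w,\ell)=\Lambda^{-1}\log\bigl(1+\mathrm{OOD}_\theta(w,\ell)/\xi\bigr)\in[0,1].$$
Then $Y\to0$ means $\mathrm{OOD}\le n^{-c/4+o(1)}$, and $Y\to1$ means $\mathrm{OOD}\ge n^{-o(1)}$. Concavity and the inequality $\log x\ge1-1/x$ give
$$\mathrm{OOD}\le Y,\qquad 1-\mathrm{OOD}\le2\Lambda(1-Y).\tag{2.1}$$

### 2.2 Equilibrium Training of Deep Transformers

**Definition 3 (Architecture).** There are trainable embeddings $\mathbf p_t,\mathbf e_j,\mathbf f_j\in\mathbb R^d$ for positions, tokens and previous tokens. The input at position $t$ is $\mathbf x_t=(\mathbf p_t,\mathbf e_{z_t},\mathbf f_{z_{t-1}})$, with $\mathbf f_{z_0}=0$, padded with zeros to any width at least $4d+2$. Write $X=(\mathbf x_1,\dots,\mathbf x_T)$. Each of $D\ge2$ blocks applies, with its own weights,
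$$\mathbf x_t\leftarrow\mathbf x_t+\sum_hW_V^hX\,\mathrm{Softmax}\bigl((W_K^hX)^\top W_Q^h\mathbf x_t\bigr),\qquad
\mathbf x_t\leftarrow\mathbf x_t+W_2\,\mathrm{act}(W_1\mathbf x_t+\mathbf b_1)+\mathbf b_2 .$$
The attention matrices are square, the numbers of heads and hidden units are arbitrary, and $\mathrm{act}$ is ReLU or GeLU. The output is $p_\theta(j\mid z)\propto\exp\langle\mathbf e_j,W_O\mathbf x_T\rangle$. We write $\theta=(\mathbf p,\mathbf e,\mathbf f,\varphi)$, where $\varphi$ collects the $N_{\rm par}$ non-embedding parameters.

**Learning Algorithm.** Let $\mathcal L(\theta)=-\sum_i\log p_\theta(z^i_{\ell_i+2}\mid z^i)$, and let $\pi$ be the standard Gaussian law on $\theta$. Noisy gradient descent with weight decay,
$$d\theta=-(\beta\nabla\mathcal L+\theta)\,dt+\sqrt2\,dB_t,$$
has the stationary law
$$\rho(d\theta)=Z^{-1}e^{-\beta\mathcal L(\theta)}\pi(d\theta).$$
The trained model is a sample $\theta\sim\rho$. For $\beta=1$ this is the Bayesian posterior, and a larger $\beta$ forces a closer fit. An unsubscripted $\mathbb E$ averages over the data, over $\theta\sim\rho$, and over any test randomness.

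**Assumption 1.** Fix $c\in(0,1)$ and $C_0\ge7$. We assume that
$$N_{\rm trg},\ K,\ N_{\rm par}\log^2n\le n^{1-c},\qquad L^6\le N\le n^{C_0},\qquad 1\le M,\beta\le n^{C_0},$$
and that $d$ is even with $d\ge C_1\log n$, for a sufficiently large $C_1=C_1(c,C_0)$.

This assumption is in force throughout, and $n$ is sufficiently large. The letter $C$ denotes constants depending only on $c$ and $C_0$. Our error term is
$$\Delta=\nu\log(eM/\nu)+N_{\rm par}\log^2n .$$

**Remark 1.**

- The embeddings are trained, and the output layer is tied to $\mathbf e$. In [KSB+25] they are frozen one-hot vectors, and the output layer is untied.
- Attention inside the prompt is unmasked, as in an encoder or a prefix language model. At depth one this makes no difference. In deeper models a causal mask reveals positions by itself [HRP+22], and our proof does not cover that case.
- Our guarantees average over the moved trigger at trained total lengths. The one-layer theorem of [KSB+25] covers every layout.

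## 3 Main Result: Matchings Decide the Mechanism

### 3.1 A Sharp Threshold and Its Local Form

We begin with random triggers and equally frequent lengths. The set $\mathcal S\subset[n:2n]$ is arbitrary; it may be an interval.

**Theorem 4 (Random Triggers).** Suppose that each length in $\mathcal S$ is used $m\ge\log^2n$ times and that the $w_i$ are independent and uniform. Let $\Delta_0$ be $\Delta$ with $\nu$ replaced by $\nu_0=\min(K,N_{\rm trg})$. Draw a fresh uniform pair $(w,\ell)\in[N_{\rm trg}]\times\mathcal S$. The in-distribution error satisfies
$$\mathbb E[1-a_\theta(\tau(w,\ell))]\le C(\nu_0\log n+\Delta_0)/M .$$
For every fixed $\varepsilon\in(0,1)$:

- If $K\le(1-\varepsilon)N_{\rm trg}$, then $\ \Lambda\,\mathbb E\,Y_\theta(w,\ell)\le C\Delta_0/(\varepsilon N_{\rm trg})+n^{-c/5}$.
- If $K\ge(1+\varepsilon)N_{\rm trg}$, then $\ \Lambda\,\mathbb E[1-Y_\theta(w,\ell)]\le C\Delta_0/(\varepsilon K)+2n^{-c/5}$.

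In particular, if $m=n^{o(1)}$ and $N_{\rm par}\log^2n=O(N_{\rm trg})$, then $Y\to0$ in probability in the first case and $Y\to1$ in probability in the second.

**Remark 2.** Consider the regime in the last sentence of the theorem.

- When $K\asymp N_{\rm trg}$, the in-distribution error vanishes on both sides. The transition is therefore invisible to in-distribution accuracy.
- The threshold is sharp for the exponent of the OOD accuracy. By (2.1), the accuracy itself tends to zero below the threshold. For $m=\lceil\log^2n\rceil$, it tends to one once $K\gg N_{\rm trg}\log\log n$.
- The depth may be as large as order $N_{\rm trg}/\log^4n$.

For a general design, counting lengths is not enough, because some triggers may have to share a few lengths.

**Definition 5 (Local diversity).** Let each length divide one unit of mass among its neighbors in $G$. Write $\mu(w,\ell)$ for the mass sent from $\ell$ to $w$, and $\lambda(w)=\sum_\ell\mu(w,\ell)$. Fix $\mu$ minimizing $\sum_w\lambda(w)^2$. We call $\lambda(w)$ the local diversity of $w$. It is unique by strict convexity.

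On a complete bipartite graph, $\lambda\equiv K/N_{\rm trg}$. In general, $\min_w\lambda(w)\ge1$ is exactly Hall's condition that every set of triggers meets at least as many lengths (Appendix E.2).

We detect positional retrieval by an ablation. Let $\mathrm{Pos}_\theta(w,\ell)$ be the mean of $a_\theta(\tau(w,\ell))$ after $\mathbf f_w$ is replaced by a fresh standard Gaussian vector. This erases the cue that an induction head reads.

**Theorem 6 (General Designs).** Take any design in which every trigger occurs. Draw the test length $\ell_w$ from $\mu(w,\cdot)/\lambda(w)$. Then
$$\sum_w(1-\lambda(w))_+\ \mathbb E\Bigl[\Lambda Y_\theta(w,\ell_w)+\log\frac1{\mathrm{Pos}_\theta(w,\ell_w)}\Bigr]\le C\Delta+N_{\rm trg}n^{-c/5}.\tag{3.1}$$
If no two lengths in $\mathcal S$ are consecutive, then also
$$\sum_w(\lambda(w)-1)_+\ \Lambda\,\mathbb E\bigl[1-Y_\theta(w,\ell_w)\bigr]\le C\Delta+Kn^{-c/5}.\tag{3.2}$$

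If $M\le N_{\rm trg}n^{o(1)}$ and $N_{\rm par}\log^2n=O(N_{\rm trg})$, both right-hand sides are $o(N_{\rm trg}\log n)$. By Markov's inequality, all but $o(N_{\rm trg})$ triggers then obey the following rule with probability $1-o(1)$.

- **Positional shortcut.** If $\lambda(w)\le1-\varepsilon$, OOD accuracy is polynomially small, while accuracy on the training layout remains $n^{-o(1)}$ after ablation.
- **Induction head.** If $\lambda(w)\ge1+\varepsilon$, OOD accuracy is $n^{-o(1)}$.

These labels describe behavior. A deep model might compute the memorized position from either occurrence of the trigger, and we do not distinguish those circuits.

**Example 1.** Let $N_{\rm par}\log^2n=O(N_{\rm trg})$, use even lengths, and fix $k\ge2$. Give half of the triggers $k$ private lengths each. Pair up the others, and give each pair one length. Use one sequence per edge. The local diversities are $k$ and $1/2$. Mean OOD accuracy is $1-O(k^{-1}\log k)$ on the first half and $o(1)$ on the second. Both mechanisms thus occur in one network, however large $K/N_{\rm trg}$ is.

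### 3.2 Mechanism of Algorithm Selection

Both theorems rest on an evaluation of the free energy $-\log Z$.

**Theorem 7 (Free Energy).** For every design, $-\log Z\le\nu\log n+C\Delta$ for all realizations of the data, and $\mathbb E Z\le2(3/n)^\nu$. Consequently, with probability at least $1-e^{-\Delta}$,
$$|\log Z+\nu\log n|\le C\Delta .$$

**Vertex covers give solutions.** Making $\mathbf f_w$ stand out among about $n$ fillers costs about $\log n$ nats of prior probability. Making $\mathbf p_T$ point to one of about $n$ positions costs the same. A single attention head can use both signals.

**Matchings limit all solutions.** Under the prior, trigger embeddings are independent and positions are exchangeable. Sequences with distinct triggers and distinct lengths therefore require separate guesses, each correct with probability $O(1/n)$.

**Little information remains for anything else.** A maximum matching accounts for all but $O(\Delta)$ of the free energy. The model cannot afford to recognize most unmatched triggers, so it must fit their sequences by position. Nor can it afford to memorize most unmatched lengths. It fits those sequences anyway, so it must also succeed at other answer positions.

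**Remark 3.** Outside the construction in Appendix B, the proofs use only one property of the layers: their output is symmetric in $\mathbf x_1,\dots,\mathbf x_{T-1}$. They use the learning algorithm only through the bound
$$\mathrm{KL}(\rho\|\pi)+\mathbb E_\rho\mathcal L\le\nu\log n+C\Delta.\tag{3.3}$$
Theorems 4 and 6 therefore hold for any randomized learner whose output law satisfies (3.3).

### 3.3 How Much Data Is Needed

**Corollary 8.** Suppose that $N_{\rm par}\log^2n=O(N_{\rm trg})$, and let $\mathrm{Err}=M^{-1}\sum_i\mathbb E[1-\mathrm{OOD}_\theta(w_i,\ell_i)]$.

1. If the $\ell_i$ are distinct and even and $M=kN_{\rm trg}$ with $k\ge2$, then $\mathrm{Err}=O(k^{-1}\log k+n^{-c/5})$.
2. If $M\le N_{\rm trg}/2$, then for each $\ell\in[n:2n]$ and a uniform trigger $w$, $\ \mathbb E\,\mathrm{OOD}_\theta(w,\ell)\le\frac12+o(1)$.
3. For every design, $\mathrm{Err}=O(q_{\max}N_{\rm trg}\log n+n^{-c/5})$, where $q_{\max}$ is the largest fraction of the sequences that share one length.

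For length frequencies $q_\ell$, the max-sum ratio is $\max_\ell(q_\ell/\ell)\big/\sum_\ell(q_\ell/\ell)$. On $[n:2n]$ it is within a factor two of $q_{\max}$. Part 3 thus carries the sufficient condition of [KSB+25] to deep models, with an extra logarithm.

The converse in [KSB+25] does not carry over. In part 1, repeat one pair $(w_i,\ell_i)$ another $M$ times. The max-sum ratio rises to at least $1/4$. Yet $G$ is unchanged and $\Delta$ at most doubles, so the guarantee on the original pairs persists.

## 4 Conclusion

At equilibrium, the choice between shortcut and induction head is governed by a maximum matching between triggers and lengths. The rule comes from symmetries of the embeddings, which is why it does not depend on depth.

Three questions remain. The first is how long training takes to satisfy (3.3). The second is the location of the threshold for polynomially larger samples, where $\Delta$ is comparable to $\nu\log n$. The third concerns causal masks and structured positional encodings, under which positions are no longer exchangeable.

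## A Preliminaries

We use five standard facts.

**(F1) Change of measure** [Cat07]. If $\mathrm{KL}(\rho\|\pi)<\infty$ and the negative part of $h$ is $\rho$-integrable, then $\mathbb E_\rho h\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^h$.

**(F2) Bounded differences** [McD89]. If changing the $j$-th of several independent variables changes $F$ by at most $b_j$, then $\Pr(|F-\mathbb EF|>u)\le2\exp(-2u^2/\sum_jb_j^2)$.

**(F3) Random permutations** [Mau79, McD89]. Let $\sigma$ be a uniform permutation of at most $L$ elements. If a transposition changes $F(\sigma)$ by at most $b$, then $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2Lb^2/2}$ for all real $u$.

**(F4) Bipartite graphs** [Sch03]. The smallest vertex cover has size $\nu$. Moreover, nonnegative edge weights that sum to at most one at each vertex are the edge probabilities of some random matching.

**(F5) Gaussian vectors.** Fix $\delta>0$. Outside an event of probability $e^{-\Omega_\delta(k)}$, two independent standard Gaussian vectors in $\mathbb R^k$ have squared norms in $(1\pm\delta)k$ and cosine in $[-\delta,\delta]$.

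Let $\Psi$ be the standard Gaussian upper tail and $\phi$ the density. For $x\ge1$,
$$\Psi(x+1/x)-\Psi(x+2/x)\ge\phi(x+2/x)/x\ge e^{-4}\phi(x)/x\ge e^{-4}\Psi(x).\tag{A.1}$$

## B Solutions from Vertex Covers

**Lemma 9.** For every realization of the data, $Z\ge n^{-\nu}e^{-C\Delta}$.

**Proof.** Choose triggers $\mathcal A$ and lengths $\mathcal B$ that cover $G$, with $|\mathcal A|+|\mathcal B|=\nu$. Define $\alpha$ and $\chi$ by $\Psi(\alpha)=\nu/(ML)$ and $\Psi(\chi)=1/L$. Then $2\le\chi\le\alpha\le C\sqrt{\log n}$ and $\chi^2=(2-o(1))\log L$. We impose conditions on the four independent parts of $\theta$.

*Token embeddings.* Require $\|\mathbf e_j\|^2\in[d/2,2d]$ and $|\langle\mathbf e_j,\mathbf e_{j'}\rangle|\le d/8$ for all $j\ne j'$. By (F5) and a union bound, this has probability at least $1/2$.

*Previous-token embeddings.* Write $f_j$ for the first coordinate of $\mathbf f_j$. Require $f_j\le\alpha$ for every filler in the data, $f_w\ge\alpha+1/\alpha$ for $w\in\mathcal A$, and $\|\mathbf f_j\|\le n$ for all $j$. At most $ML$ fillers occur, and $d\le\sqrt n$. By (A.1), the probability is at least
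$$\Bigl(1-\frac\nu{ML}\Bigr)^{ML}\Bigl(\frac{e^{-4}\nu}{ML}\Bigr)^{|\mathcal A|}-Ne^{-n^2/8}\ \ge\ e^{-C\nu}(\nu/M)^\nu L^{-|\mathcal A|}.$$

*Positional embeddings.* Split $\mathbf p_t=(\mathbf k_t,\mathbf q_t)$ into halves. Require $\|\mathbf k_t\|^2,\|\mathbf q_t\|^2\le d$ for all $t$, and
$$\langle\mathbf k_{\ell+2}-\mathbf k_t,\mathbf q_{2\ell+3}\rangle\ge4\qquad(\ell\in\mathcal B,\ t\ne\ell+2).\tag{B.1}$$
To bound the probability, let $\mathbf u_\ell=\mathbf q_{2\ell+3}/\|\mathbf q_{2\ell+3}\|$. With probability at least $1/2$, all $\|\mathbf q_t\|^2$ lie in $[d/4,d]$, and $|\langle\mathbf u_\ell,\mathbf u_{\ell'}\rangle|\le c/16$ for $\ell\neq\ell'$. Condition on such queries. The keys are still independent.

- If $t-2\notin\mathcal B$, ask that $\|\mathbf k_t\|^2\le d$ and $\langle\mathbf k_t,\mathbf u_\ell\rangle\le\chi$ for all $\ell\in\mathcal B$. This has probability at least $1-(|\mathcal B|+1)/L$. The product over these $t$ is at least $e^{-2(|\mathcal B|+1)}$.
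- If $t=\ell+2$ with $\ell\in\mathcal B$, ask that $\langle\mathbf k_t,\mathbf u_\ell\rangle\in[\chi+1/\chi,\chi+2/\chi]$. This has probability at least $e^{-4}/L$. Given this inner product, every other $\langle\mathbf k_t,\mathbf u_{\ell'}\rangle$ is Gaussian with mean at most $c\chi/8$ and variance at most one. It exceeds $\chi$ with probability at most $\Psi((1-c/8)\chi)\le L^{-1+c/2}$. Since $|\mathcal B|\le n^{1-c}$, with conditional probability $1-o(1)$ none exceeds $\chi$. With conditional probability $1-o(1)$ we also have $\|\mathbf k_t\|^2\le4\chi^2+3d/4\le d$.

On these events the left side of (B.1) is at least $\sqrt d/(2\chi)\ge4$. The positional conditions therefore have probability at least $e^{-C\nu}L^{-|\mathcal B|}$.

*Remaining weights.* Define $\varphi^*$ as follows, with all unmentioned weights zero. The first MLP writes the constant $1$ and
$$v_t=\mathrm{act}\bigl(4d\alpha(f_{z_{t-1}}-\alpha)\bigr)$$
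into two padding coordinates. One head of the second block, at query $T$, uses the logits
$$\log(100L)\,\bigl(\langle\mathbf k_t,\mathbf q_T\rangle+v_t\bigr).$$
Its value matrix copies $\mathbf e_{z_t}$ into $d$ further padding coordinates, which $W_O$ reads. Thus $\|\varphi^*\|^2\le Cd^2\log^2n\le CN_{\rm par}\log^2n$.

Consider a training sequence with pair $(w,\ell)$ and answer position $s$. Since $|\mathrm{act}(x)-x_+|\le1$, we have $|v_t|\le1$ for $t\ne s$, and $v_s\ge-1$. If $w\in\mathcal A$, then $v_s\ge4d-1$, while positional scores differ by at most $2d$. Otherwise $\ell\in\mathcal B$ and (B.1) applies. In either case the logit at $s$ exceeds all others by at least $\log(100L)$. So $s$ receives attention at least $0.99$, and $\mathbf h=W_O\mathbf x_T$ satisfies $\|\mathbf h-\mathbf e_{z_s}\|\le0.02\sqrt{2d}$.

Now let $\|\varphi-\varphi^*\|_\infty\le\eta=n^{-C_2}$. All dimensions, weights and input norms, as well as the depth, are $O(n)$. On this set the first two blocks have outputs and Lipschitz constants of size $n^{O(1)}$. Each later sublayer moves every $\mathbf x_t$ by at most $\eta n^{O(1)}(1+\max_u\|\mathbf x_u\|)$, because attention forms convex combinations and $|\mathrm{act}(x)|\le|x|$. For a large constant $C_2$, the total change in $\mathbf h$ is therefore at most $0.01$. For $j\ne z_s$ we obtain
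$$\langle\mathbf e_{z_s}-\mathbf e_j,\mathbf h\rangle\ge d/2-d/8-2\sqrt{2d}\cdot0.03\sqrt{2d}\ge d/4 .$$
Hence $\beta\mathcal L\le\beta MNe^{-d/4}\le1$.

The box of admissible $\varphi$ has Gaussian mass at least $(\eta/C)^{N_{\rm par}}e^{-\|\varphi^*\|^2}\ge e^{-CN_{\rm par}\log^2n}$. Multiplying the four probabilities proves the lemma. ∎

Since $\beta\ge1$ and $\mathrm{KL}(\rho\|\pi)+\beta\,\mathbb E_\rho\mathcal L=-\log Z$, Lemma 9 implies (3.3). In particular,
$$\mathrm{KL}(\rho\|\pi)\le Cn^{1-c}\log n.\tag{B.2}$$

## C Symmetry under the Prior

### C.1 Decoupling

Neighboring inputs share a token, so we cannot permute positions directly. We first remove this dependence.

For distinct $r,s\in[2:T-1]$, build a random input as follows. Put $y_r=y_T=w$, and let the other $y_t$ be independent uniform fillers. Put $\boldsymbol\gamma_1=0$ and $\boldsymbol\gamma_s=\mathbf f_w$, and let the other $\boldsymbol\gamma_t$ be fresh standard Gaussian vectors. Run the network on $(\mathbf p_t,\mathbf e_{y_t},\boldsymbol\gamma_t)_{t\le T}$, and let $g_\theta(w,T,r,s)$ be the mean probability that it assigns to $y_s$. For a template $\tau=(w,T,s)$, write $g_\theta(\tau)=g_\theta(w,T,s-1,s)$.

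The function $g$ depends on the table $\mathbf f$ only through $\mathbf f_w$. The function $a$ depends on that table only through $\mathbf f_w$ and the filler rows.

**Lemma 10.** Let $\mathcal E$ be the event that $|a_\theta(\tau)-g_\theta(\tau)|\le1/n$ for every template $\tau$. Then $\pi(\mathcal E^c)\le e^{-n^2}$.

**Proof.** Fix $\tau$, and condition on all of $\theta$ except the $N'=N-N_{\rm trg}\ge L^6/2$ filler rows of $\mathbf f$. If a sequence has distinct fillers, its filler previous-token vectors are independent Gaussians. The conditional mean of $a_\theta(\tau)$ therefore differs from $g_\theta(\tau)$ by at most the collision probability, which is at most $L^2/N'\le1/(2n)$.

Changing one row changes $a_\theta(\tau)$ by at most $L/N'$, which bounds the probability that its token appears. By (F2), a deviation larger than $1/(2n)$ has probability at most $2\exp(-N'/(2n^2L^2))\le2e^{-64n^2}$. There are at most $nL^2$ templates. ∎

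We need two further properties of $g$. For a permutation $\sigma$ supported in $[2:T-1]$, let $\theta^\sigma$ be $\theta$ with each $\mathbf p_t$ replaced by $\mathbf p_{\sigma(t)}$. This map preserves $\pi$. The network is symmetric in its first $T-1$ inputs, so reindexing them gives
$$g_{\theta^\sigma}(w,T,r,s)=g_\theta(w,T,\sigma(r),\sigma(s)).\tag{C.1}$$

Next, let $\bar g$ be $g$ averaged over a standard Gaussian $\mathbf f_w$. It also satisfies (C.1). After this averaging, the law of the input does not depend on $s$. The probabilities assigned to the tokens $y_s$ sum to at most one if the fillers are distinct, and to at most $L$ in any case. Hence, for every $\theta$,
$$\sum_{s\in[2:T-1]\setminus\{r\}}\bar g_\theta(w,T,r,s)\le1+L^3/N'\le2.\tag{C.2}$$

### C.2 The Matching Bound

From now on we identify an edge $e=(w,\ell)$ with its training template. Let $\mathcal C=[2:2n+2]$. This set contains the positions $s-1$ and $s$ of every training template, and it lies inside $[2:T-1]$ for every admissible $T$.

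**Lemma 11.** For every matching $\mathcal M$ of $G$,
$$\mathbb E_\pi\prod_{e\in\mathcal M}\bigl(g_\theta(e)+1/n\bigr)\le(3/n)^{|\mathcal M|},\qquad
\mathbb E_\pi\prod_{e\in\mathcal M}a_\theta(e)\le2(3/n)^{|\mathcal M|}.$$

**Proof.** The triggers of $\mathcal M$ are distinct, so integrating their rows $\mathbf f_w$ replaces each $g$ by $\bar g$. Next replace $\theta$ by $\theta^\sigma$, for an independent uniform permutation $\sigma$ of $\mathcal C$, and fix $\theta$. By (C.1), the edge with answer position $s$ contributes the factor
$$\bar g_\theta(w,T,\sigma(s-1),\sigma(s))+1/n.$$
Different edges have different positions $s\in[n+2:2n+2]$.

Reveal $\sigma(n+1),\dots,\sigma(2n+2)$ in order. When $\sigma(s)$ is revealed, $\sigma(s-1)$ is known and $\sigma(s)$ is uniform on at least $n$ unused values. By (C.2), the corresponding factor has conditional mean at most $3/n$. This proves the first inequality. The second follows from Lemma 10, since $e^{-n^2}\le(3/n)^{|\mathcal M|}$. ∎

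**Proof of Theorem 7.** The first bound is Lemma 9. For the second, independence of the sequences and $\beta\ge1$ give $\mathbb EZ\le\mathbb E_\pi\prod_ia_\theta(\tau(w_i,\ell_i))$. Keep one factor for each edge of a maximum matching, and apply Lemma 11. Markov's inequality gives the last claim. ∎

## D From the Prior to the Trained Model

Let $A_\theta(w,\ell)$ be the average of $g_\theta(w,2\ell+3,r,s)$ over ordered pairs of distinct $r,s\in\mathcal C$. By (C.1), it is invariant under permutations of $\mathcal C$. It also approximates the OOD accuracy of the trained model.

**Lemma 12.** For every trigger $w$ and every $\ell\in[n:2n]$,
$$\mathbb E_\rho\bigl|\log(\mathrm{OOD}_\theta(w,\ell)+\xi)-\log(A_\theta(w,\ell)+\xi)\bigr|\le\tfrac12n^{-c/5}.$$

**Proof.** Let $T=2\ell+3$ and
$$F(\theta)=\frac1{2\ell-1}\sum_{s=3}^{T-2}g_\theta(w,T,s-1,s)-A_\theta(w,\ell).$$
Fix $\theta$, and let $\sigma$ be a uniform permutation of $[2:T-1]$. By (C.1), $F(\theta^\sigma)$ has mean zero. A transposition affects at most four adjacent pairs and at most a fraction $4/(2n+1)$ of the pairs in $\mathcal C$. It therefore changes $F(\theta^\sigma)$ by at most $6/n$.

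By (F3) and the invariance of $\pi$, we have $\mathbb E_\pi e^{u|F|}\le2e^{Cu^2/n}$. Apply (F1), use (B.2), and optimize over $u>0$. This gives $\mathbb E_\rho|F|\le Cn^{-c/2}\sqrt{\log n}$.

Applying (F1) to $n^2\mathbf 1_{\mathcal E^c}$ shows that $\rho(\mathcal E^c)\le1/n$. Hence $\mathbb E_\rho|\mathrm{OOD}-A|\le\mathbb E_\rho|F|+2/n$. Finally, $x\mapsto\log(x+\xi)$ is $n^{c/4}$-Lipschitz on $[0,1]$. ∎

The next proposition controls the vertices that a matching misses.

**Proposition 13.** Fix a design and a matching $\mathcal M$ of $G$. Put $\Gamma=(\nu-|\mathcal M|)\log n+C\Delta$, with $C$ sufficiently large.

(a) Let $J$ be a set of edges whose lengths differ by at least two from each other and from all lengths in $\mathcal M$. Then
$$\Lambda\sum_{(w,\ell)\in J}\mathbb E[1-Y_\theta(w,\ell)]\le\Gamma+|J|n^{-c/5}.$$

(b) Let $U$ be a set of triggers missed by $\mathcal M$, and choose any $\ell_w\in[n:2n]$ for $w\in U$. Then
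$$\Lambda\sum_{w\in U}\mathbb E\,Y_\theta(w,\ell_w)\le\Gamma+|U|n^{-c/5}.$$

(c) If each $(w,\ell_w)$ in (b) is an edge, then $\sum_{w\in U}\mathbb E\log(1/\mathrm{Pos}_\theta(w,\ell_w))\le\Gamma$.

**Proof.** Let $\Phi(\theta)$ be bounded below and not depend on the training fillers. Apply (F1) to $\Phi-\mathcal L$, use (3.3), and average over the fillers with Jensen's inequality. For fixed $\theta$, the mean of $e^{-\mathcal L}$ is $\prod_ia_\theta(\tau(w_i,\ell_i))$, and each factor is at most one. So for every set $I$ of edges,
$$\mathbb E\,\Phi\le\nu\log n+C\Delta+\log\mathbb E_\pi\Bigl[e^{\Phi}\prod_{e\in I}a_\theta(e)\Bigr].\tag{D.1}$$
In particular, $\mathbb E\Phi\le\Gamma$ whenever the last expectation is at most $2(3/n)^{|\mathcal M|}$.

*(a)* Take $I=\mathcal M\cup J$ and $\Phi=-\sum_{e\in J}\log(A_\theta(e)+\xi)$. By Lemma 10, the expectation in (D.1) is at most
$$\mathbb E_\pi\Bigl[\prod_{e\in\mathcal M}\bigl(g_\theta(e)+1/n\bigr)\prod_{e\in J}\frac{g_\theta(e)+1/n}{A_\theta(e)+\xi}\Bigr]+n^ne^{-n^2}.\tag{D.2}$$
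Replace $\theta$ by $\theta^\sigma$, for a uniform permutation $\sigma$ of $\mathcal C$, and fix $\theta$. The denominators do not depend on $\sigma$. First reveal $\sigma$ at the positions $s-1,s$ of the edges in $\mathcal M$, which determines their factors. Then reveal these pairs for the edges of $J$, one edge at a time.

By the spacing hypothesis, each new pair of positions is disjoint from all earlier ones. At most $2K$ values have been used. The image of the new pair is therefore uniform on a fraction at least $(1-K/n)^2\ge1-2n^{-c}$ of the ordered pairs in $\mathcal C$. Since $0\le g\le1$, the numerator has conditional mean at most
$$A_\theta(e)+2n^{-c}+1/n\le A_\theta(e)+\xi.$$
Each ratio thus has conditional mean at most one. By Lemma 11, (D.2) is at most $2(3/n)^{|\mathcal M|}$, so $\mathbb E\Phi\le\Gamma$. The claim follows from Lemma 12 and the bound $\Lambda(1-Y)\le\xi-\log(\mathrm{OOD}+\xi)$.

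*(b)* Take $I=\mathcal M$ and $\Phi=\sum_{w\in U}\log(1+A_\theta(w,\ell_w)/\xi)$. For $w\in U$, the row $\mathbf f_w$ enters the integrand of (D.1) only through $A_\theta(w,\ell_w)$. By (C.2), the mean of this quantity over $\mathbf f_w$ is at most $1/n$. Integrating these rows and applying Lemma 11 gives $\mathbb E\Phi\le\Gamma+|U|/(n\xi)$. Now use Lemma 12.

*(c)* Take $I=\mathcal M\cup\{(w,\ell_w):w\in U\}$ and $\Phi=-\sum_{w\in U}\log\mathrm{Pos}_\theta(w,\ell_w)$. By definition, $a_\theta(\tau(w,\ell_w))/\mathrm{Pos}_\theta(w,\ell_w)$ has mean one over $\mathbf f_w$. No other factor depends on that row. Integrate these rows and apply Lemma 11. ∎

## E Proofs of the Selection Results

### E.1 Proof of Theorem 4

Write $R=N_{\rm trg}$. The function $x\log(eM/x)$ increases on $(0,M]$, so $\Delta\le\Delta_0$. We apply Proposition 13 conditionally on the training triggers.

*Greedy matchings.* Given a set of allowed triggers and a set of allowed lengths, process the lengths in order. Match each to a free allowed neighbor if it has one. Call a step a *failure* if at least $R/\log n$ allowed triggers are free and no match is made. Each length has $m$ fresh uniform triggers, so a step fails with probability at most $(1-1/\log n)^m\le1/n$. The expected number of failures is at most one.

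*Below the threshold.* Choose a uniform set $U$ of $\lceil(R-K)/2\rceil$ triggers and uniform lengths $\ell_w\in\mathcal S$, all independently of the data. Run the greedy procedure with all lengths and with the triggers outside $U$. At every step, at least $R-|U|-(K-1)\ge\varepsilon R/2$ allowed triggers are free. Hence $\mathbb E(\nu-|\mathcal M|)\le1$ and $\mathbb E\Gamma\le C\Delta_0$. Apply Proposition 13(b) and divide by $|U|\ge\varepsilon R/2$.

*Above the threshold.* Sort $\mathcal S$, and split it by rank modulo $k=\lceil6/\varepsilon\rceil$. Fix one class, and remove all lengths within distance one of it. At least $K-3\lceil K/k\rceil\ge R-3$ lengths remain. Run the greedy procedure with these lengths and all triggers. Either fewer than $R/\log n$ triggers end up free, or every unsuccessful step was a failure. Hence $\mathbb E(\nu-|\mathcal M|)\le R/\log n+4$, and again $\mathbb E\Gamma\le C\Delta_0$.

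For $j\in[m]$, let $J$ consist of the edges given by the $j$-th sequence of each length in the class. Apply Proposition 13(a), and sum over $j$ and over the classes. Since $M=Km$,
$$\frac\Lambda M\sum_i\mathbb E[1-Y_\theta(w_i,\ell_i)]\le\frac{C\Delta_0}{\varepsilon K}+n^{-c/5}.\tag{E.1}$$

*Fresh test sequences.* Let $\psi(\theta,z)\in[0,1]$, and let $\bar\psi_i(\theta)$ be its mean over an independent copy of $z^i$, trigger included. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_i\bigl(\bar\psi_i(\theta)/2-\psi(\theta,z^i)\bigr)$ has mean at most one for each fixed $\theta$. Then (F1) and Jensen's inequality give
$$\mathbb E\sum_i\bar\psi_i(\theta)\le2\,\mathbb E\Bigl[\sum_i\psi(\theta,z^i)+\mathrm{KL}(\rho\|\pi)\Bigr].$$

First take $\psi=1-Y_\theta$, evaluated at the trigger and length of $z$. By (3.3), $\Lambda\,\mathrm{KL}(\rho\|\pi)/M\le C\Delta_0\log^2n/(Km)\le C\Delta_0/K$. Together with (E.1), this proves the bound above the threshold.

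Next take $\psi$ to be one minus the probability assigned to the correct output. Then $\sum_i\psi(\theta,z^i)\le\mathcal L$, and (3.3) gives the in-distribution bound.

Finally, if $m=n^{o(1)}$ and $N_{\rm par}\log^2n=O(R)$, then $\Delta_0/\max(K,R)\le\log(em)+O(1)=o(\Lambda)$. This proves the last statement. ∎

### E.2 Proof of Theorem 6

By optimality of $\mu$, each length sends mass only to its neighbors of smallest $\lambda$. Otherwise, moving a little mass would reduce $\sum_w\lambda(w)^2$. Write $\partial V$ for the set of lengths adjacent to a set $V$ of triggers. It follows that
$$\sum_{w\in V}\lambda(w)\le|\partial V|,\quad\text{with equality when $V$ is a sublevel set of $\lambda$.}\tag{E.2}$$
In particular, $\min_w\lambda(w)=\min_{V\ne\emptyset}|\partial V|/|V|$, which is the stated link with Hall's condition.

The weights $y(w,\ell)=\mu(w,\ell)/\max(1,\lambda(w))$ sum to at most one at each vertex. By (F4), they are the edge probabilities of a random matching $\mathcal M$, which we draw independently of the data. Let $V=\{w:\lambda(w)<1\}$. By (E.2),
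$$\mathbb E|\mathcal M|=\sum_w\min(1,\lambda(w))=|V^c|+|\partial V|\ge\nu,$$
because $V^c\cup\partial V$ is a vertex cover. So $\mathcal M$ is almost surely a maximum matching, and $\Gamma=C\Delta$.

A trigger $w$ is missed with probability $(1-\lambda(w))_+$. Apply Proposition 13(b) and (c) to the missed triggers, with the $\ell_w$ drawn independently of $\mathcal M$. Averaging gives (3.1).

A length $\ell$ is missed with probability $\sum_w(\mu-y)(w,\ell)$. Let each missed length choose one edge, with probabilities proportional to $(\mu-y)(\cdot,\ell)$, and let $J$ be the set of chosen edges. Then
$$\Pr\bigl((w,\ell)\in J\bigr)=(\mu-y)(w,\ell)=(\lambda(w)-1)_+\,\frac{\mu(w,\ell)}{\lambda(w)}.$$
If no two lengths are consecutive, $J$ satisfies the hypothesis of Proposition 13(a). Averaging gives (3.2). ∎

### E.3 Proof of Corollary 8

*Part 1.* Discard the triggers that do not occur; the proof of Theorem 6 applies unchanged to the remaining graph. Each length has one neighbor, so $\lambda(w)$ is the number of occurrences of $w$. Using $\lambda\le(\lambda-1)_++1$, (2.1) and (3.2),
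$$M\cdot\mathrm{Err}=\sum_w\lambda(w)\,\mathbb E[1-\mathrm{OOD}_\theta(w,\ell_w)]\le N_{\rm trg}+C\Delta+2Mn^{-c/5}.$$
Here $\Delta=O(N_{\rm trg}\log k)$.

*Part 2.* A maximum matching misses at least half of the triggers, and $\Delta=O(N_{\rm trg})$. By Proposition 13(b) and (2.1), the mean OOD accuracy on the missed triggers is $O(1/\log n)$.

*Part 3.* Let $b=Mq_{\max}$. Sort the sequences by length, and split them by rank modulo $2b$. Two consecutive lengths account for at most $2b$ sequences, so the lengths within a class differ by at least two. Apply Proposition 13(a) to each class with $\mathcal M=\emptyset$, for which $\Gamma=O(N_{\rm trg}\log n)$. Summing over the classes and using (2.1) gives $M\cdot\mathrm{Err}\le4b\Gamma+2Mn^{-c/5}$. ∎
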